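# A Short Proof of the Stochastic Ockham Efficiency Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ockham's razor tells a scientist to adopt no theory but the simplest one that fits the data. The stochastic Ockham efficiency theorem of Kelly and Mayo-Wilson (2010) says that obeying the razor, and keeping a theory while it remains simplest, is necessary and sufficient for finding the truth efficiently, even when methods may randomize. Their proof takes sixteen lemmas. This paper gives a proof from two, treating expected losses and losses in chance together. The original statement needs a correction, because it fails for certain questions of unbounded complexity. Its structural hypothesis is replaced here by two combinatorial conditions, which are shown to be necessary. The short proof therefore covers every question for which the original statement is true.

## 1 Introduction

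Data seldom single out one theory, and scientists routinely settle on the simplest candidate. Since nobody can promise that the world is simple, why should that habit be of any help in finding the truth?

One reply comes from statistical learning theory, which credits simple models with guarantees on predictive error (see Sterkenburg 2026). Another comes from the theory of learning in the limit (Putnam 1965, Gold 1967), in which a method may change its mind on the way to the truth. Luo and Schulte (2005) use a topological rank to characterize the deterministic language learners that minimize mind changes. Kelly (2004, 2007) argues that the deterministic methods that best limit errors, retractions, and delays are those that follow the razor and keep the simplest theory for as long as it remains simplest.[1]

Kelly and Mayo-Wilson (2010), henceforth KM, extend Kelly's argument to random methods in their theorem 4.[2] Theirs is the only proof of that result known to me. It proceeds through separate upper and lower bounds for the different losses, for the two ways of measuring them, and for the different kinds of violation.

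Three observations shorten the argument. First, an Ockham method that keeps its theory while it remains simplest retracts only when the complexity of the true world falls. Second, a single forcing construction supplies every lower bound on retractions and their times, for violators and non-violators alike. Third, a violator is exposed by one of two sums: its total retractions, or its retractions after the present stage. Discarding some of a rival's retractions, as the comparison of retraction times permits, raises neither sum for the rival.

There is one qualification. KM assume that the question has "no short skeptical paths", and under that assumption alone their theorem is false, even for deterministic methods. I assume instead a property called *regularity*. It follows from their assumption when skeptical paths have bounded length, and it holds whenever simplest theories never tie. The appendix gives the counterexample and shows that the theorem fails for every question that is not regular.

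## 2 Empirical Questions

The framework is KM's. Let $K$ be a nonempty family of finite subsets of a countable set of *effects*. A *question* $Q$ is a partition of $K$ into *theories*, and $T_S$ is the theory containing $S$. An *answer* is a theory or the uninformative answer "?".

A *world* $w$ is an infinite sequence of finite effect sets whose union $S_w$ lies in $K$. The theory *correct* in $w$ is $T_{S_w}$. The *evidence* at stage $i$ is the sequence $w|i$ of the first $i$ entries of $w$. For evidence $e$, let $S_e$ be the union of its entries, and let $K_e=\{S\in K:S_e\subseteq S\}$. A theory disjoint from $K_e$ is *refuted* at $e$. Every sequence counts as an extension of itself.

A *skeptical path* with $n$ steps is a chain $S_0\subset\dots\subset S_n$ in $K$ whose consecutive members belong to different theories. The *complexity* $c_e(S)$ of $S\in K_e$ is the greatest number of steps in a skeptical path in $K_e$ that ends at $S$. The *cell* $C_e(n)$ consists of the worlds $w$ extending $e$ with $c_e(S_w)=n$. Call a skeptical path $(S_0,\dots,S_n)$ in $K_e$ an *$n$-ascent* at $e$ if $c_e(S_n)=n$. One exists exactly when $C_e(n)$ is nonempty.

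A theory is *Ockham* at $e$ if it contains every $S\in K_e$ of complexity zero, that is, if it is the uniquely simplest theory. The answer "?" is always Ockham. Four facts follow from the definitions.

- **(F1)** Extending $e$ never raises $c_e(S)$.
- **(F2)** An initial segment of an ascent is an ascent, for otherwise a longer path could be spliced in. So ascents start at complexity zero, and $C_e(0)$ is nonempty.
- **(F3)** If $K_e$ has a least member $S$, as it does when $S_e\in K$, then $T_S$ is Ockham at $e$.
- **(F4)** If all theories are singletons, the sets of complexity zero are the minimal members of $K_e$. An Ockham theory then consists of the least member, so it stays Ockham until it is refuted.

Call $Q$ *regular* at $e$ if both of the following hold.

- **(R1)** If $C_e(n)$ is nonempty and theory $T$ is not Ockham at $e$, then some $n$-ascent at $e$ starts outside $T$.
- **(R2)** If a theory is Ockham at $e$ but not at an extension $f$ of $e$, then $c_f(S)<c_e(S)$ for every $S\in K_f$.

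## 3 Stochastic Methodology

A *method* $M$ assigns a random answer $M_e$ to each $e$, all on one probability space, which may vary with the method. No independence is assumed.

A *position* $(e,\sigma)$ consists of evidence $e$ of some length $l$ and a list $\sigma$ of answers for stages $0,\dots,l-1$. Let $A$ denote the last entry of $\sigma$, or "?" if $l=0$. Method $M$ *reaches* the position if it produces $\sigma$ along $e$ with positive probability. Whenever a position is under discussion, probabilities $p$ and expectations $\mathrm E$ are conditional on that event. At a position that it reaches, $M$ is:

- *logically consistent* if $M_e$ is almost surely not a refuted theory;
- *Ockham* if $M_e$ is almost surely Ockham at $e$;
- *stalwart* if $M_e=A$ almost surely, provided that $A$ is a theory that is Ockham at $e$;
- *convergent* if $p(M_{w|i}=T_{S_w})\to1$ in each world $w$ extending $e$.

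A property holds *from $(e,\sigma)$ onward* if it holds at every extension of $(e,\sigma)$ that $M$ reaches. It holds *always* if it holds from the empty position onward. Convergence survives conditioning on an event of positive probability, so it passes from a position to all later positions reached.

The *eager method* for $(e,\sigma)$ produces $\sigma$ along $e$. Elsewhere it gives the Ockham theory if there is one and "?" if there is none. Its probability space is a single point. It is Ockham and stalwart from $(e,\sigma)$ onward, and it converges by (F3).

## 4 Stochastic Inquiry

Fix a method and a world $w$. Let $\rho_i=1$ if the method *retracts* at stage $i$, meaning that $M_{w|(i-1)}$ is a theory and $M_{w|i}$ differs from it. Otherwise let $\rho_i=0$. The *retraction in chance* at $i$ is

$$\hat\rho_i=\sum_{\text{theories }T}\max\{0,\;p(M_{w|(i-1)}=T)-p(M_{w|i}=T)\}.$$

Put $\rho_0=\hat\rho_0=0$. The term for $T$ is at most $p(M_{w|(i-1)}=T\ne M_{w|i})$, so

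$$\hat\rho_i\le \mathrm E\,\rho_i, \tag{1}$$

with equality when the preceding answer is certain.

The method's *record* in $w$ is the random sequence $x=(\rho_i)$ on the *expected reading*, and the nonrandom sequence $x=(\hat\rho_i)$ on the *chance reading*. For any nonnegative sequence $x$, write $|x|$ for its sum, and $x[0,l]$, $x(l,\infty)$, and so on for its sums over intervals of stages. For $u>0$, the *delay* $D_u(x)$ is the least $j$ with $x[0,j]\ge u$. If the sums never reach $u$, the delay is $0$.

Two methods that reach $(e,\sigma)$ are compared over each nonempty cell $C_e(n)$ in three respects.

*Retractions.* $M\le^\rho_n M'$ means that the supremum of $\mathrm E|x|$ over $C_e(n)$ is no greater for $M$ than for $M'$.[3]

*Errors.* $M\le^\varepsilon_n M'$ means the same for the expected number of stages at which an incorrect theory is produced. That number is also the sum of the chances of error, so the two readings agree.

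*Retraction times.* A *trimming* of $M'$ assigns to each world $v$ a nonnegative sequence $z^v$ bounded termwise by the record of $M'$ in $v$. It may be random, on the space of $M'$, only on the expected reading. Let $x^w$ be the record of $M$ in $w$, and consider the inequality

$$\mathrm E\,D_u(x^w)\le \mathrm E\,D_u(z^v). \tag{2}$$

Then $M\le^\tau_n M'$ means that some trimming of $M'$ has the following property.

- On the expected reading: for each $w\in C_e(n)$ there is $v\in C_e(n)$ such that (2) holds for all positive integers $u$.
- On the chance reading: for each $w\in C_e(n)$ and $\eta>0$ there is $v\in C_e(n)$ such that (2) holds for all real $u>0$ outside some *exempt* open interval of length at most $\eta$.

Let $\mathscr L\subseteq\{\rho,\varepsilon,\tau\}$. A *rival* at a position is any method that reaches it and converges there. A convergent method $M$ is *efficient* there if $M\le^\gamma_n M'$ for all rivals $M'$, all $\gamma\in\mathscr L$, and all nonempty cells. It is *beaten* there if some rival $M'$ meets both of these conditions:

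- $M'\le^\gamma_n M$ for all $\gamma\in\mathscr L$ and all nonempty cells;
- for some $\gamma\in\mathscr L$, the relation $M\le^\gamma_n M'$ fails in every nonempty cell.

## 5 Stochastic Ockham Efficiency Theorem

**Theorem 1 (stochastic Ockham efficiency theorem)** *Adopt either reading. Let $M$ reach $(e,\sigma)$ and converge there, and let $Q$ be regular at every extension of $e$. Suppose that either:*

*(I) $\tau\in\mathscr L$; or*

*(II) $\rho\in\mathscr L$, the position is empty, all theories are singletons, and $M$ is always logically consistent.*

*Then each of these statements implies the others:*

1. *$M$ is Ockham and stalwart from $(e,\sigma)$ onward;*
2. *$M$ is efficient from $(e,\sigma)$ onward;*
3. *$M$ is unbeaten from $(e,\sigma)$ onward.*

Cases (I) and (II) cover all the combinations of losses and starting positions in KM's theorem 4.

The proof, in section 9, uses the following quantities attached to a position. Let $k$ be the number of retractions in $\sigma$. Let $d=1$ if $A$ is not Ockham at $e$, and $d=0$ otherwise. Put $b=k+d$, the number of retractions already made or now due. Let $r$ be the probability that $M$ retracts at stage $l$.

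A stalwart Ockham method has made $b$ retractions by stage $l$, and makes at most $n$ more in $C_e(n)$ (lemma 2). The next lemma shows that no convergent method can guarantee less. It also charges a method for any probability placed on a theory that nature can avoid.

**Lemma 1 (forcing)** *Let $M$ converge at $(e,\sigma)$ and let $(S_0,\dots,S_n)$ be an ascent at $e$. Let $T$ be a theory not containing $S_0$, or let $T=\emptyset$, which is never an answer. Put $\alpha=p(M_e=T)$. For any $m\ge l$ and all sufficiently small $\delta>0$, there are $v\in C_e(n)$ and $t>m$, with $S_{v|t}=S_0$ and, if $n>0$, $S_{v|(t+1)}=S_1$, such that in $v$:*

*(a) with probability above $1-\delta$, $M_{v|t}\neq T$ and $M$ retracts at least $n$ times after $t$;*

*(b) $\hat\rho(l,t]>\alpha-\delta$ and $\hat\rho(t,\infty)>n-\delta$;*

*(c) if $T=A$, then $\mathrm E\,D_{k+1}(\rho)\ge l$, and strictly so if $\alpha>0$.*

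**Proof:** Follow $e$ with a block of copies of $S_0$, then a block of copies of $S_1$, and so on, the last block being infinite. If block $j$ went on forever, $T_{S_j}$ would be correct. So the block can be run to a stage $t_j>m$ at which $M$ misses $T_{S_j}$ with probability below $\theta=\delta/(2n+2)$. End the block there if $j<n$, and let $t=t_0$.

With probability above $1-\delta$, the method answers $T_{S_j}$ at $t_j$ for every $j$. That gives (a).

Between $l$ and $t_0$, the chance of $T$ goes from $\alpha$ to below $\theta$. Between $t_{j-1}$ and $t_j$, the chance of $T_{S_{j-1}}$ goes from above $1-\theta$ to below $\theta$. That gives (b).

In (c), retraction $k+1$ occurs at $l$ with probability $1-\alpha$. By (a), it occurs later with probability at least $\alpha-\delta$. If $\alpha=0$, its expected time is $l$. Otherwise its expected time is at least $l+\alpha-\delta(l+1)$, which exceeds $l$ for small $\delta$. ⊣

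Letting $\delta\to0$ in (b) and using (1) gives, on both readings,

$$\sup_{w\in C_e(n)}\mathrm E|x^w|\;\ge\;k+r+\alpha+n. \tag{3}$$

The *standard choice* in lemma 1 is as follows. If $d=1$, take $T=A$ and an $n$-ascent supplied by (R1); then $r+\alpha=1$. If $d=0$, take $T=\emptyset$ and any $n$-ascent. Either way $r+\alpha\ge d$, so the bound in (3) is at least $b+n$.

## 6 Conclusion and Future Directions

Randomizing does not help because nature can wait until each answer along an ascent is nearly certain. A violation of either rule then adds something to the unavoidable $b+n$ retractions, or else postpones one that is already due.

Two problems remain. In irregular questions the razor and efficiency come apart, and it would be useful to know which revised notion of simplicity reunites them. In statistical inference, evidence does not conclusively remove possibilities, so the descent of complexity used in lemma 2 would need an approximate substitute.

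## 7 Acknowledgements

The framework and the theorem are due to KM, and several steps are adapted from their proof: the forcing construction (their lemma 2, in the tradition of Putnam and Gold), inequality (1) (their lemma 4), the treatment of errors (their lemmas 10 and 11), and the estimate in lemma 1(c) (their lemma 13). The trimming used below for both readings is a version of the one they use for retractions in chance (their lemma 15). The contrast between extra and late retractions is present in their lemma 16. Bounding mind changes by a descending rank is a familiar device (Freivalds and Smith 1993, Luo and Schulte 2005). Everything needed is proved here.

## 8 Appendix - Comparison with the Original Hypothesis

KM call a skeptical path in $K_e$ *short* if it is not a proper subsequence of another, although a longer skeptical path exists in $K_e$. Their hypothesis is that no extension of the current evidence admits a short path.

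**Proposition 1 (sufficient conditions for regularity)** *$Q$ is regular at every extension of $e$ if either:*

*(a) KM's hypothesis holds, and the skeptical paths in $K_e$ have bounded length; or*

*(b) some theory is Ockham at each extension of $e$.*

*Moreover, (R2) holds everywhere if all theories are singletons.*

By (F3), clause (b) covers every $K$ closed under intersection, whether or not it has short paths. That includes the problem of identifying a polynomial's degree, with no bound on the degree.

With unbounded paths and ties, KM's hypothesis is too weak. Let $K$ consist of the following sets, each its own theory:

$$\{0\},\quad\{1\},\quad\{1,2\},\quad\{0,1,2\},\quad\{0,1,2,3\},\quad\{0,1,2,3,4\},\ \dots$$

Every skeptical path in every $K_e$ can be prolonged, so none is short. Take $e=(\emptyset)$ and $\sigma=(T_{\{1\}})$. No theory is Ockham at $e$, and $\{1,2\}$ is the only set of complexity one. In the world $(\emptyset,\{1\},\{2\},\emptyset,\emptyset,\dots)$, the eager method answers

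$$T_{\{1\}},\ ?,\ T_{\{1\}},\ T_{\{1,2\}},\ T_{\{1,2\}},\ \dots$$

and so retracts twice. A rival that keeps $T_{\{1\}}$ until it is refuted, and is eager afterward, retracts just once in every world of $C_e(1)$. So a convergent, stalwart, Ockham method is inefficient in both retractions and retraction times, contrary to KM's theorems 2 and 4. The faulty step, in their lemma 5 and elsewhere, is the claim that every set of complexity zero starts an $n$-ascent when $C_e(n)$ is nonempty. Here $\{0\}$ starts no $1$-ascent.

Condition (R2), on which their lemma 9 tacitly relies, can fail too. Let $K$ consist of $\emptyset$ and the two infinite chains $\{0,1\}\subset\{0,1,3\}\subset\{0,1,3,5\}\subset\cdots$ and $\{0,2\}\subset\{0,2,4\}\subset\cdots$. Let $\emptyset$ and $\{0,1\}$ share a theory, the other theories being singletons. Again no path is short. Observing effect $0$ deprives the shared theory of its Ockham status, yet the complexity of $\{0,1\}$ stays at zero.

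No weaker assumption than regularity can repair the theorem.

**Proposition 2 (necessity of regularity)** *Suppose that $Q$ is not regular at $e$. Then the equivalence in theorem 1 fails in case (I), at some position whose evidence extends $e$. If all theories are singletons, it also fails in case (II), with $\mathscr L=\{\rho\}$.*

## 9 Proofs

The proof of theorem 1 uses only lemmas 1 and 2. The two propositions serve to relate its hypothesis to KM's.

**Proof of theorem 1:**

**(1 ⇒ 2).** Statement 1 passes to later positions, so it suffices to treat one position. Let $O$ be Ockham and stalwart from $(e,\sigma)$ onward, let $M$ now be any rival, and let $C_e(n)$ be nonempty. I show that $O\le_n^\gamma M$ for all three losses. By lemma 2, the record $y$ of $O$ in any $w\in C_e(n)$ almost surely satisfies

$$y[0,l]=b,\qquad y(l,\infty)\le n,\qquad y(m,\infty)=0, \tag{4}$$

where $m\ge l$ depends only on $w$. Fix a standard choice of $T$ and $(S_0,\dots,S_n)$.

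*Retractions.* The worst case for $O$ is at most $b+n$ by (4). The worst case for $M$ is at least $b+n$ by (3).

*Errors.* If $n=0$, then $S_w$ keeps complexity zero by (F1), so no incorrect theory is Ockham from stage $l$ on. The only errors of $O$ are those in $\sigma$, which $M$ shares. If $n>0$, follow $e$ with $j$ copies of $S_{n-1}$ and then with $S_n$ forever. These worlds lie in $C_e(n)$. Since $M$ converges to $T_{S_{n-1}}$ when $S_{n-1}$ is repeated forever, its expected errors in them tend to infinity with $j$.

*Retraction times.* In every world $v$, trim the record $x$ of $M$ by one rule: cap the running total at $b$ as long as $S_{v|i}\subseteq S_0$, and discard nothing afterward. Call the result $z$.

Given $w$, take $v$ from lemma 1 with $t>2m$ and small $\delta<1/2$. Then $z[0,t]=\min\{x[0,t],b\}$, and $z$ agrees with $x$ after $t$ if $n>0$. On the expected reading, (a) gives $|z|\ge b+n$ with probability above $1/2$. On the chance reading, (b) and $r+\alpha\ge d$ give $|z|>b+n-2\delta$; take $3\delta\le\eta$ and exempt the interval $(b+n-2\delta,\,b+n+\delta)$.

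Thus $z$ reaches each relevant $u\le b+n$ with probability above $1/2$, and with certainty on the chance reading. The inequality $\mathrm E D_u(y)\le\mathrm E D_u(z)$ now follows in four ranges.

- If $u\le k$, both delays are fixed by $\sigma$ and are equal.
- If $k<u\le b$, then $D_u(y)=l$. On the chance reading, $z$ reaches $u$ but not before $l$. On the expected reading, $u=k+1=b$ and $D_u(z)=D_u(x)$, so (c) applies.
- If $b<u\le b+n$, then $D_u(y)\le m$, whereas $D_u(z)>t>2m$ with probability above $1/2$.
- If $u>b+n$, then $D_u(y)=0$.

**(2 ⇒ 3).** An efficient method is at least as good as every rival in the nonempty cell $C_e(0)$, so it is not beaten.

**(3 ⇒ 1).** Suppose that statement 1 fails. Take a shortest later or current position at which $M$ violates a rule, and rename it $(e,\sigma)$. I show that the eager method $O$ for that position beats $M$. By the first part of the proof, $O\le^\gamma_n M$ for all losses and nonempty cells.

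Fix a nonempty $C_e(n)$. In its worlds, every trimmed record $z$ of $O$ is nonrandom and, by (4), satisfies

$$|z|\le b+n,\qquad z(l,\infty)\le n. \tag{5}$$

*Case $r\ge d$: an extra retraction.* If $M$ is not stalwart, then $r>0=d$; take $T=\emptyset$ and any $n$-ascent. Otherwise $M$ produces some non-Ockham theory $T$ with probability $\alpha>0$; take an $n$-ascent from (R1). Either way $r+\alpha>d$.

By (3), the record $x$ of $M$ has $\mathrm E|x|>b+n$ in some world of the cell. So $M\not\le^\rho_n O$. Also $\mathrm E D_u(x)>0=D_u(z)$ for every $z$ satisfying (5). That holds for $u=b+n+1$ on the expected reading, and throughout the interval $b+n<u<|x|$ on the chance reading. A sufficiently short exempt interval cannot cover the latter. So $M\not\le^\tau_n O$.

*Case $r<d$: a late retraction.* Here $d=1$, and $M$ keeps the non-Ockham theory $A$ with probability $\alpha=1-r>0$. That cannot happen under (II). For $A$ was Ockham one stage earlier, by the minimality of the position, so it is now refuted by (F4), and a logically consistent method drops it. Hence (I) holds, and it suffices to show that $M\not\le^\tau_n O$.

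Apply lemma 1 with the standard choice and small $\delta<\alpha/2$. In the resulting world, the record $x$ of $M$ satisfies

$$\mathrm E D_u(x)>l\quad\text{and}\quad \mathrm E D_{u+n}(x)>0 \tag{6}$$

for the following values of $u$. On the expected reading, (6) holds for $u=b$, by (c) and (a). On the chance reading, it holds throughout $b-\alpha<u<b-2\delta$, because $x[0,l]=b-\alpha$ and $|x|>b+n-2\delta$. If $2\eta<\alpha-2\delta$, then whichever interval is exempt, some such $u$ has neither $u$ nor $u+n$ in it.

So $M\le^\tau_n O$ would require some $z$ satisfying (5), and some $u$, with $D_u(z)>l$ and $D_{u+n}(z)>0$. Then $z[0,l]<u$ and $|z|\ge u+n$. Hence $z(l,\infty)>n$, contradicting (5). ⊣

**Lemma 2 (descent)** *Let (R2) hold at every extension of $e$, and let $O$ be Ockham and stalwart from $(e,\sigma)$ onward. Then, on either reading, its record in each $w\in C_e(n)$ almost surely satisfies (4), for some nonrandom $m\ge l$.*

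**Proof:** There are only countably many answers, so almost surely the run of $O$ along $w$ obeys both rules at every stage $i\ge l$. Such a run retracts at $i$ exactly when its preceding answer is not Ockham at $w|i$. At $i=l$ it therefore makes $d$ retractions.

At $i>l$ the preceding answer was Ockham at $w|(i-1)$, so by (R2) a retraction requires $c_{w|i}(S_w)<c_{w|(i-1)}(S_w)$. This nonnegative integer starts at $n$ and never rises, so it falls at no more than $n$ stages, all determined by $w$. Let $m\ge l$ bound those stages. That proves (4) on the expected reading, and (1) transfers it to the chance reading. ⊣

**Proof of proposition 1:** The hypotheses pass to extensions, so it suffices to check regularity at $e$.

(a) Let $h(e)$ be the greatest number of steps in a skeptical path in $K_e$. Let $g(S)$ be the greatest number in one starting at $S$, which does not depend on the evidence. Each $S\in K_e$ lies on a maximal skeptical path, and that path has $h(e)$ steps because it is not short. Splitting and joining paths at $S$ gives

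$$c_e(S)=h(e)-g(S).$$

If $T$ is not Ockham at $e$, some $S_0\notin T$ has complexity zero. It therefore starts a path with $h(e)$ steps, whose initial segments are ascents of every possible length. That is (R1).

For (R2), the displayed identity makes $c_e-c_f$ constant on $K_f$. If $T$ is Ockham at $e$ but not at $f$, some $S\notin T$ has $c_f(S)=0<c_e(S)$. So the constant is positive.

(b) Every ascent starts in the Ockham theory, which gives (R1). For (R2), let $T$ be Ockham at $e$ but not at $f$, and take an ascent at $f$ from some $S_0$ to the given $S$. Then $S_0$ lies in the theory that is Ockham at $f$, so $S_0\notin T$. Hence $c_e(S_0)>0$, and joining paths gives $c_e(S)>c_f(S)$.

The same argument gives (R2) for singleton theories, since $T$ is then refuted at $f$ by (F4), so again $S_0\notin T$. ⊣

**Proof of proposition 2:** Define the *lazy* rival at $(e,\sigma)$ as follows. After producing $\sigma$, it answers $T_{S_f}$ on evidence $f$ if $S_f\in K$, and otherwise repeats its last answer. It converges.

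In $w\in C_e(n)$, the sets $S_{w|i}\in K$ with $i\ge l$ form a chain ending at $S_w$. Keeping the last set from each run with a common theory gives a skeptical path $(S_0,\dots,S_j)$ to $S_w$, with $j\le n$. From stage $l$ on, the lazy rival retracts $j$ times, plus once more if $A$ is a theory not containing $S_0$.

Suppose that (R1) fails for $T$ and $n$. Append an empty entry to $e$, which leaves $K_e$ unchanged, and let $\sigma=(?,\dots,?,T)$. The lazy rival retracts at most $n$ times in $C_e(n)$, since $j=n$ implies $S_0\in T$. The eager method retracts at $l$. By (F3), it retracts $n$ more times if the members of an $n$-ascent are then presented in turn.

Suppose instead that (R2) fails, so that $c_f(S)=c_e(S)=n$ although the Ockham theory at $e$ is not Ockham at $f$. Let $\sigma=(?,\dots,?)$. Again the lazy rival retracts at most $n$ times in $C_e(n)$. The eager method retracts between $e$ and $f$, and $n$ more times along an ascent at $f$ that ends at $S$.

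In both cases the eager method has a positive delay for each $u\in(n,n+1]$ in some world of $C_e(n)$, while every trimmed lazy record in that cell has delay zero. So the eager method is inefficient, and case (I) fails.

Finally, let all theories be singletons. Then (R2) holds everywhere, so (R1) fails at $e$ for some $T$ and $n$. Since only $S_e$ matters, assume that $e$ has length one. Every $n$-ascent at $e$ starts in $T$, so the member of $T$ is minimal in $K_e$. Let $M$ answer "?" at stage $0$, answer $T$ on extensions of $e$ that do not refute $T$, and be eager elsewhere. Then $M$ is logically consistent and convergent, and it violates the razor at $e$. To see that it is always unbeaten for $\rho$, it suffices to find, at each position, one nonempty cell in which no rival does better.

If a world $w$ extending $e$ first refutes $T$ at $f$, then $M$ retracts at most $1+c_f(S_w)$ times, by lemma 2. If also $c_e(S_w)\le n$, then $c_f(S_w)<n$, since otherwise some $n$-ascent at $e$ would start outside $T$. In the other worlds extending $e$, $M$ never retracts, and in worlds not extending $e$, lemma 2 applies directly.

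So at the empty evidence and at $e$, the method retracts at most $n$ times in cell $n$. That cell is nonempty by (F1) and (F2), and by (3) no rival does better there. At every other position, the same count shows that $M$ retracts at most $b$ times in cell $0$; note that if $T$ is Ockham at that position, it is correct throughout the cell. No rival does better there either, by (3), because (R1) always holds for $n=0$. So case (II) fails. ⊣

## Notes

[1] Fitzpatrick (2013) questions what such arguments justify. Genin and Kelly (2018) relate simplicity to norms of theory change.

[2] Numbered results of KM, and my comments on them, refer to the authors' manuscript.

[3] KM describe this as a comparison of worst-case bounds, and their proof, which has arbitrarily small slack, compares suprema. Their displayed definition instead asks that each loss of $M$ be matched by an attained loss of $M'$. Taken literally, that would falsify the theorem already for $K=\{\emptyset,\{0\}\}$ with two theories. The eager method retracts once in cell $1$, whereas a method that says "?" until a fair coin lands heads, and is eager afterward, has expected retractions below one in each world. I have also followed their proofs where the definitions contain slips: beating requires strict superiority of some rival, the right side of (2) concerns the rival and its own world, and stalwartness applies only to theories. Their rivals produce $\sigma$ with certainty. That restriction does not affect theorem 1, since the eager method meets it.
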